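# Simple Proof of Minimal Communication in Parallel Bayesian Network Structure Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simple proof of the theorem behind the parallel Bayesian network search algorithm of Tamada, Imoto, and Miyano. It states that any $\binom{k+\sigma}{k}$ sets of size $k$ together contain at least $\binom{k+\sigma}{k-1}$ sets of size $k-1$, so that the tasks of the algorithm retrieve as few intermediate results as possible. This is a case of the Kruskal–Katona theorem, and the simplest earlier proof known to us is that of Keevash. Our proof uses the same elementary counts in a different induction, which keeps a lower bound on an average fixed and follows a single node. The induction step is one identity and one chain of inequalities, with no case distinction on degrees and no auxiliary real parameters. The same argument gives Lovász's version of the theorem and its equality case. We also derive the $O(n^{\sigma+1}2^n)$ complexity of the algorithm and correct an accompanying claim about the number of tasks.

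**Keywords:** optimal Bayesian network structure, parallel algorithm, shadow, Kruskal–Katona theorem

## 1. Introduction

Score-based learning of a Bayesian network asks for a directed acyclic graph (DAG) on $n$ nodes that minimizes a sum of local scores. The dynamic programming (DP) algorithm of Ott et al. (2004) solves this problem in $O(n\cdot 2^n)$ steps, but its tables soon exceed the memory of one computer. Tamada et al. (2011) distributed the calculation by letting each task process all the $k$-node subsets of a set of $k+\sigma$ nodes. Their main theorem (their Theorem 7) says that no task with equally many subsets can require fewer results from the preceding layer.

Their argument counts the required results when the subsets involve exactly $k+\sigma$ nodes. It leaves open whether subsets spread over more nodes could do better. That they cannot follows from the theorem of Kruskal (1963) and Katona (1968), and also from its real-parameter version due to Lovász (1979). Short proofs were given by Daykin (1974) and Frankl (1984), and Chao and Yu (2024) proved Lovász's version using entropy. The simplest proof that we know is the counting argument of Keevash (2008). It divides the nodes into those of high and low degree, and applies induction at each node of low degree with a new real parameter.

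Here, we prove the theorem by induction on a different statement: a task that uses each retrieved result at least $d$ times on average must retrieve at least $\binom{d+k-1}{k-1}$ results. The hypothesis passes, with the same $d$, to the subsets through some node, and that one node suffices for the induction. The two counting facts that we use occur in Keevash's proof. The averaging step is also Lemma 3.1 of Jung (2021), who combines it with the Kruskal–Katona and Lovász theorems to study hypergraphs of bounded degree. Our contribution is the induction that obtains the theorem directly from these facts.

Section 2 recalls the DP algorithm. Section 3.1 contains the whole proof of the main theorem and can be read on its own, and Section 3.2 applies it to the algorithm. Section 4 compares the proof with earlier ones. The appendices treat the complexity bound and the equality case.

## 2. Preliminaries

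In this section, we fix the notation for the search problem and identify the data that a parallel task has to retrieve.

### 2.1 Bayesian Network Scores

Let $V$ be a set of $n$ nodes. For $v\in V$ and $P\subseteq V\setminus\{v\}$, a real number $s(v,P)$ is given as the local score of $v$ with parent set $P$. The score of a DAG is the sum of the local scores of its nodes.

**Definition 1 (Optimal scores)** *For $B\subseteq V\setminus\{v\}$, let $F(v,B)=\min_{P\subseteq B}s(v,P)$. For $A\subseteq V$, let $Q(A)$ be the least score of a DAG on $A$, with $Q(\emptyset)=0$.*

### 2.2 Search by Dynamic Programming

**Theorem 2 (Recurrences of Ott et al., 2004)** *For $B\subseteq V\setminus\{v\}$ and nonempty $A\subseteq V$,*

$$F(v,B)=\min\Bigl(\{s(v,B)\}\cup\{F(v,B\setminus\{u\}):u\in B\}\Bigr),\tag{1}$$

$$Q(A)=\min_{v\in A}\bigl\{F(v,A\setminus\{v\})+Q(A\setminus\{v\})\bigr\}.\tag{2}$$

**Proof** A subset of $B$ either equals $B$ or omits some $u\in B$, which gives (1). Every DAG on $A$ has a node $v$ without children. A DAG in which $v$ has no children consists of an arbitrary DAG on $A\setminus\{v\}$ and an arbitrary parent set for $v$ in $A\setminus\{v\}$, which gives (2). ■

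The *record* of $A$ consists of $Q(A)$ and the values $F(v,A\setminus\{v\})$ for $v\in A$, each stored with the choice that attains the minimum. Tracing these choices back from $V$ yields an optimal network. Apart from local scores, calculating the record of $A$ by (1) and (2) reads exactly the records of the sets $A\setminus\{u\}$ for $u\in A$.

## 3. Optimality of the Parallel Search

In this section, we first prove the main theorem and then derive its consequences for the algorithm. Following Tamada et al. (2011), we call a subset of $V$ a *combination*. A $k$-combination is one with $k$ nodes.

### 3.1 Number of Required Sub-combinations

**Definition 3 (Shadow and link)** *Let $\mathcal A$ be a set of $k$-combinations, where $k\ge1$. Its shadow and its link at a node $v$ are, respectively,*

$$\partial\mathcal A=\{A\setminus\{u\}:A\in\mathcal A,\ u\in A\},\qquad \mathcal A_v=\{A\setminus\{v\}:A\in\mathcal A\text{ contains }v\}.$$

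*We write $\partial\mathcal A_v$ for the shadow of $\mathcal A_v$.*

A task that calculates the records of $\mathcal A$ retrieves the records of $\partial\mathcal A$. On average, it uses each of them $k|\mathcal A|/|\partial\mathcal A|$ times.

**Lemma 4 (Frequent reuse requires a large shadow)** *Let $k$ and $d$ be positive integers, and let $\mathcal A$ be a nonempty set of $k$-combinations. If $k|\mathcal A|\ge d|\partial\mathcal A|$, then $|\partial\mathcal A|\ge\binom{d+k-1}{k-1}$.*

**Proof** We use induction on $k$. For $k=1$, we have $\partial\mathcal A=\{\emptyset\}$, as required. Let $k\ge2$, and let $U$ be the union of the members of $\mathcal A$.

The members of $\partial\mathcal A$ that contain $v$ are exactly the sets $C\cup\{v\}$ with $C\in\partial\mathcal A_v$. Thus, $v$ lies in $|\mathcal A_v|$ members of $\mathcal A$ and in $|\partial\mathcal A_v|$ members of $\partial\mathcal A$. Counting each member once for each of its nodes gives

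$$\sum_{v\in U}\bigl((k-1)|\mathcal A_v|-d|\partial\mathcal A_v|\bigr)=(k-1)\bigl(k|\mathcal A|-d|\partial\mathcal A|\bigr)\ge0.\tag{3}$$

Choose $v\in U$ whose term is nonnegative, so that the induction hypothesis applies to $\mathcal A_v$. The members of $\mathcal A_v$ also belong to $\partial\mathcal A$, and they do not contain $v$. Therefore,

$$|\partial\mathcal A|\ \ge\ |\mathcal A_v|+|\partial\mathcal A_v|\ \ge\ \frac{d+k-1}{k-1}\,|\partial\mathcal A_v|\ \ge\ \frac{d+k-1}{k-1}\binom{d+k-2}{k-2}=\binom{d+k-1}{k-1}.\tag{4}$$

■

The main theorem follows by taking $d=\sigma+1$.

**Theorem 5 (Minimal number of sub-combinations)** *Let $k$ and $\sigma$ be positive integers with $k+\sigma\le n$. Every set $\mathcal A$ of $k$-combinations with $|\mathcal A|\ge\binom{k+\sigma}{k}$ satisfies*

$$|\partial\mathcal A|\ge\binom{k+\sigma}{k-1}.$$

*Equality is attained by the set of all $k$-subsets of any $(k+\sigma)$-combination $S$.*

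**Proof** If $|\partial\mathcal A|<\binom{k+\sigma}{k-1}$, then

$$k|\mathcal A|\ge k\binom{k+\sigma}{k}=(\sigma+1)\binom{k+\sigma}{k-1}>(\sigma+1)|\partial\mathcal A|,$$

and Lemma 4 gives $|\partial\mathcal A|\ge\binom{k+\sigma}{k-1}$, a contradiction. The shadow of the $k$-subsets of $S$ consists of the $(k-1)$-subsets of $S$, so it attains the bound. ■

### 3.2 Separation into Parallel Tasks

To process a whole layer, we need $(k+\sigma)$-combinations that *cover* it, meaning that every $k$-combination is contained in one of them. The following construction is that of Tamada et al. (2011).

**Theorem 6 (Irredundant set of super-combinations)** *Let $k+\sigma\le n$, and fix $D\subseteq V$ with $|D|=\sigma$. The $\binom{n-\sigma}{k}$ combinations $D\cup T$, where $T\subseteq V\setminus D$ and $|T|=k$, cover all the $k$-combinations, and none of them can be omitted.*

**Proof** Given a $k$-combination $A$, extend $A\setminus D$ to a $k$-subset $T$ of $V\setminus D$. Then $A\subseteq D\cup T$. Moreover, $D\cup T$ is the only listed combination that contains $T$. ■

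Theorem 8 of Tamada et al. (2011) calls $\binom{n-\sigma}{k}$ the minimal number of super-combinations. Its proof establishes minimality under inclusion, as stated above. As a claim about the smallest possible cover, the statement is false. For $V=\{a,b,c,e\}$ and $k=\sigma=1$, the two combinations $\{a,b\}$ and $\{c,e\}$ suffice, whereas $\binom31=3$. For $n=7$, $k=2$, and $\sigma=1$, the seven lines of the Fano plane suffice, whereas $\binom62=15$.

The guarantees for the algorithm, their Corollaries 9 and 10, do not depend on that claim. We state them together.

**Corollary 7 (Optimal separation and its cost)** *Let $\sigma\ge1$. For $1\le k\le n-\sigma$, layer $k$ of the DP splits into $\binom{n-\sigma}{k}$ independent tasks. Each calculates $\binom{k+\sigma}{k}$ records from $\binom{k+\sigma}{k-1}$ records of the preceding layer, and no task of this size requires fewer. Layer $k$ involves at most $n^\sigma\binom nk$ record calculations, and the whole search takes $O(n^{\sigma+1}2^n)$ DP steps and table entries.*

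The proof is given in Appendix A.

## 4. Discussions

We have proved the minimality theorem for all $k$ and $\sigma$, with no assumption on the number of nodes involved. This generality cannot be obtained by arguing that fewer nodes give a smaller shadow. For example, the four triples $123,145,245,345$ involve five nodes and contain ten pairs, while $123,124,125,126$ involve six nodes and contain only nine.

The closest proof is that of Keevash (2008). Like ours, it needs neither the shifting operation used by Frankl (1984) nor the entropy inequalities used by Chao and Yu (2024). It starts from a set $G$ of $r$-combinations with $|G|=\binom xr$, and bounds the number of $(r+1)$-combinations all of whose $r$-subsets lie in $G$. The double counting in (3) and the first inequality in (4) both have counterparts there. However, his induction hypothesis concerns the *size* of a set of combinations, and the size of a link may lie on either side of its extremal value. His proof therefore has three further parts:

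1. Each degree is compared with the threshold $\binom{x-1}{r-1}$, and a separate estimate is proved on each side.
2. At every node $v$ below the threshold, the equation $\deg(v)=\binom{x_v-1}{r-1}$ is solved for a real number $x_v$. Induction is applied with this parameter, and monotonicity of the binomial polynomial gives $x_v\le x$. The argument thus passes through real parameters even when $x$ is an integer.
3. The resulting upper bound on complete subhypergraphs is converted into a lower bound on shadows.

The hypothesis of Lemma 4 concerns an *average*, so some link always inherits it. This removes the first two parts altogether, and the third is replaced by the one-line deduction of Theorem 5. Only one link is estimated, the parameter $d$ never changes, and all binomial coefficients have integer arguments. The proof also explains the value of the bound: each passage to a link contributes one factor of

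$$\binom{k+\sigma}{k-1}=\prod_{j=1}^{k-1}\Bigl(1+\frac{\sigma+1}{j}\Bigr).$$

The simplification does not come from proving less. Appendix B shows that the same lines give Lovász's version with its equality case, which is what Keevash's argument gives. Neither argument yields the exact Kruskal–Katona bound for arbitrary sizes, and the theorem of Tamada et al. (2011) does not assert that bound. We claim novelty only for the proof. The statement of Lemma 4 can itself be deduced from Lovász's theorem, and Jung (2021, Corollary 2.4) obtains a closely related ratio bound in that way.

## Appendix A. Proof of Corollary 7

A DP step is one evaluation of (1) or (2). This is the unit in which the sequential algorithm takes $O(n\cdot2^n)$ steps. Counting individual comparisons multiplies both the sequential and the parallel bound by at most $n$.

**Proof** For each combination $S$ of Theorem 6, create a task that calculates the records of all $k$-subsets of $S$. These tasks cover layer $k$. They read only local scores and records of layer $k-1$, so they are independent, and their results are correct by Theorem 2. Theorem 5 gives the number of retrieved records and its minimality. Each remaining layer, with $k>n-\sigma$, is processed as a single task. Each local score is calculated once and stored.

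For $k\le n-\sigma$, a task $S$ that contains a given $k$-combination $A$ is determined by the $\sigma$-combination $S\setminus A$. Hence every record is calculated at most $n^\sigma$ times. There are $2^n$ records, and each takes at most $n+1$ steps. This proves the bounds on the calculations.

For the space bound, a task reads its input records one at a time. For each of its combinations $A$, it keeps the $k$ running minima in (1) and the $k$ values $Q(A\setminus\{v\})$, and it finally evaluates (2). It therefore uses $O(n)$ entries per calculated record, and all tasks together use $O(n^{\sigma+1}2^n)$ entries. ■

## Appendix B. Real Parameters and Equality

For real $x$, let $\binom xj=x(x-1)\cdots(x-j+1)/j!$.

**Corollary 8 (Theorem of Lovász, 1979)** *Let $k\ge2$, let $x\ge k$ be real, and let $\mathcal A$ be a set of $k$-combinations with $|\mathcal A|\ge\binom xk$. Then $|\partial\mathcal A|\ge\binom{x}{k-1}$. If equality holds, then $x$ is an integer and $\mathcal A$ consists of all the $k$-subsets of an $x$-combination.*

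**Proof** The two binomial identities used in Section 3.1 are polynomial identities. Hence the proofs of the lower bounds hold unchanged for the real values $\sigma=x-k$ and $d=x-k+1$.

Suppose that equality holds. Then $k|\mathcal A|\ge d|\partial\mathcal A|$, so (3) applies. For any $v$ whose term in (3) is nonnegative, the two ends of (4) are equal. This forces that term to be zero and gives $|\partial\mathcal A_v|=\binom{x-1}{k-2}$. Thus, no term is positive. Because their sum is nonnegative, all the terms are zero, and the formula for $|\partial\mathcal A_v|$ holds for every $v\in U$. Summing it gives

$$|U|\binom{x-1}{k-2}=(k-1)|\partial\mathcal A|=x\binom{x-1}{k-2}.$$

Therefore, $|U|=x$. Since $|\mathcal A|\ge\binom xk$, the set $\mathcal A$ contains every $k$-subset of $U$. ■

In particular, for $k\ge2$, the tasks defined by super-combinations are the only ones that attain the minimum in Theorem 5.
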